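\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}{Algorithm}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\newcommand{\X}{\mathcal{X}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\IN}{\ket{\mathrm{IN}}}

\title{Optimal Quadratic Advantage in PAC Learning with Quantum Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Salmon, Strelchuk and Gur [COLT 2024] proved that a Boolean concept class of VC dimension $d$ can be PAC learned with $O(\epsilon^{-1/2}[d+\log(1/\delta)]\log^9(1/\epsilon))$ calls to a circuit that prepares a quantum example and to its inverse. Their learner collects counterexamples, so it needs labels that can be read off a single example.

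We show that the advantage holds when the labels are arbitrary, possibly non-orthogonal, pure quantum states. Every such class of pseudo-dimension $d$ can be learned to average infidelity $\epsilon$, under any unknown distribution, with
\[
O\left(\frac{d+\log(1/\delta)}{\sqrt{\epsilon}}\right)
\]
calls. The bound has no factor of $\log(1/\epsilon)$ and no dependence on the dimension of the labels. For Boolean classes $d$ is the VC dimension. We also show that every class containing a smooth $p$-parameter family needs $\Omega(p/\sqrt\epsilon)$ calls, or $\Omega(p/\epsilon)$ copies of the example, for small $\epsilon$. The upper bound applies to probabilistic concepts, coherent label noise and quantum neural networks. It also learns $G$-gate unitaries at the Heisenberg limit without a dimension factor, which answers a question of Zhao et al.\ when inverse queries are allowed.
\end{abstract}

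\section{Introduction}

In probably approximately correct (PAC) learning \cite{Valiant}, an unknown concept $c$ belongs to a known class $\CC$ of Boolean functions on a set $\X$. The learner sees pairs $(x,c(x))$, with $x$ drawn from an unknown distribution $\D$. With probability $1-\delta$, it must output a hypothesis that differs from $c$ on a set of probability at most $\epsilon$. If $\CC$ has VC dimension $d$, this takes $\Theta([d+\log(1/\delta)]/\epsilon)$ examples \cite{BEHW,EHKV,Hanneke}.

Bshouty and Jackson \cite{BJ} replaced random examples by copies of the state
\begin{equation}\label{eq:example}
\sum_{x\in\X}\sqrt{\D(x)}\,\ket{x}\ket{c(x)}.
\end{equation}
Arunachalam and de Wolf \cite{AdW} showed that this saves at most a constant factor. Salmon, Strelchuk and Gur \cite{SSG} then gave the learner a unitary that prepares \eqref{eq:example}, together with its inverse. Their main theorem is that
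\begin{equation}\label{eq:ssg}
O\left(\frac{d+\log(1/\delta)}{\sqrt\epsilon}\,\log^9(1/\epsilon)\right)
\end{equation}
calls suffice, and they proved that $\Omega(d/\sqrt\epsilon)$ are necessary. Isogai, Yoshida and Murao \cite{IYM} recently showed that, in the worst case, the advantage disappears without the inverse. Their summary of the field lists \eqref{eq:ssg} as the known upper bound with the inverse.

These results concern orthogonal labels $\ket0,\ket1$. In many problems $\ket{c(x)}$ is a general state. It may be the output of a parameterised circuit on input $x$, or a superposition $\sqrt{1-q(x)}\ket0+\sqrt{q(x)}\ket1$ describing a noisy bit. Learning such labels from \emph{copies} was studied by Chung and Lin \cite{CL} and by Fanizza, Quek and Rosati \cite{FQR}. For finite classes with pure labels, $O([\log|\CC|+\log(1/\delta)]/\alpha^2)$ copies give mean trace distance $\alpha$ \cite{CL}.

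With access to a circuit, square-root savings are known for particular problems, including full state and unitary tomography \cite{vACGN,HKOT} and the abelian state hidden subgroup problem \cite{LCEB}. The cost of full tomography grows with the Hilbert space dimension. Even for $n$-qubit unitaries with only $G$ gates, the $1/\alpha$ scaling obtained by Zhao et al.\ \cite{Zhao} carries a factor $\sqrt{2^n}$, and they ask whether it can be removed.

Here we show that the square-root saving is available for every class with pure labels and every distribution, at a cost controlled by one combinatorial parameter.

\subsection{Our results}

A concept now assigns a pure state $c(x)$ to each input. The loss $L(h)$ of a hypothesis is the average infidelity between $h(x)$ and the label of $x$. The pseudo-dimension of $\CC$ is the VC dimension of the tests ``is $\bra{c(x)}A\ket{c(x)}$ positive?'', with $A$ Hermitian. Formal definitions are in Section \ref{sec:prelim}.

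\begin{theorem}\label{thm:main}
There is a universal constant $\kappa>0$ with the following property. Let $\CC$ be a class of pseudo-dimension $d$ and let $\epsilon,\delta\in(0,1/2]$. There is a learner that makes
\begin{equation}\label{eq:main}
O\left(\frac{d+\log(1/\delta)}{\sqrt\epsilon}\right)
\end{equation}
calls to the example oracle $Q$ and its inverse, in $O(1/\sqrt\epsilon)$ parallel rounds. Whenever some $c\in\CC$ has $L(c)\le\kappa\epsilon$, it outputs a classical description of a hypothesis $h$ that has $L(h)\le\epsilon$ with probability at least $1-\delta$. The implied constants are universal.
\end{theorem}

The main theorem of \cite{SSG} follows by taking Boolean labels and $L(c)=0$, and the factor $\log^9(1/\epsilon)$ is then absent. By the lower bound of \cite{SSG}, \eqref{eq:main} is optimal as a function of $d$ and $\epsilon$ for small constant $\delta$. That lower bound uses orthogonal labels. Our second theorem gives a counterpart for continuously varying labels, and shows that copies of the example cannot match the oracle.

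\begin{theorem}\label{thm:lower}
Suppose that $\CC$ contains a $p$-parameter family (Definition \ref{def:family}). For all $\epsilon$ below a positive threshold depending on $\CC$, every $(\epsilon,1/3)$-learner for $\CC$ makes $\Omega(p/\sqrt\epsilon)$ calls to $Q$, $Q^\dagger$ or their controlled versions. A learner given only copies of the example needs $\Omega(p/\epsilon)$ of them. The implied constants are universal.
\end{theorem}

For instance, at constant confidence and small $\epsilon$, logistic regression in $\mathbb R^n$ from coherent examples takes $\Theta(n/\sqrt\epsilon)$ calls, against $\Theta(n/\epsilon)$ copies. A $G$-gate unitary on $n$ qubits can be learned to average-case distance $\alpha$ with $O(G\log(nG)/\alpha)$ calls to it and its inverse.

As in \cite{SSG}, we count oracle calls only, and the hypothesis need not belong to $\CC$. Our constants are large and we have not tried to reduce them.

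\subsection{Technical overview}

The learner of \cite{SSG} uses Grover search to find an input on which its hypothesis $h$ is wrong, and then reads the correct label. The direct analogue would amplify the part of the example whose label is orthogonal to $h(x)$. For qubit labels, this always returns the state $h(x)^\perp$. The returned label shows neither the size nor the direction of the error.

We therefore multiply the component along $h(x)$ by a width $w(x)>0$ instead of removing it. Filters of this form are used in postselected metrology \cite{JAS}. If $c(x)$ is at distance about $w(x)$ from $h(x)$, the filter magnifies that distance to a constant. When the mean square width is about $\epsilon$, Grover search produces a filtered example with $O(1/\sqrt\epsilon)$ calls. We measure its label in a random direction, following Sen \cite{Sen} and Chung and Lin \cite{CL}. After $O(d)$ such measurements, we can discard every concept that is far from $c$ on the magnified scale.

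The main difficulty is the choice of $w$. The error of $h$ may range from $\sqrt\epsilon$ to $1$ as $x$ varies. A width far below the error leaves the label undetermined, and a width far above it gives too little magnification. The errors are unknown, we may never see the same input twice, and trying each scale in turn would cost factors of $\log(1/\epsilon)$.

We obtain the widths from a zero-sum game. On a sample of inputs weighted by the error of $h$, two players each choose a surviving concept, and the one further from $h$ wins. By symmetry, some random concept is at least as far from $h$ as $c$ is, half of the time. This is a maximal lottery \cite{Fishburn}; a related minimax argument is used for equivalence queries in \cite{BLMMN}. The lottery proposes widths that are large enough for a constant fraction of the error, but they may be much too large elsewhere.

To control them, we call the learner recursively at a coarser accuracy and make it build its answer out of such lotteries. It returns a mixture of concepts, and we take $w(x)$ to be an upper quantile of their distance from $h(x)$. The lotteries bound this quantile from below, while the accuracy of the recursive call bounds it from above. The recursion makes about $2k$ calls at an error $k^4$ times larger. Each is $k^2$ times cheaper, so the total cost converges. Recursive voting, with voters chosen so that their errors rarely coincide, comes from the work of Schapire \cite{Schapire} and Hanneke \cite{Hanneke}.

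For the lower bound, we expand the learner's final state in the $p$ parameters. With few calls, it stays near a subspace too small to distinguish the candidate concepts. This is a dimension count in the style of \cite{FGGS}; related reductions for nearby unitaries appear in \cite{HKOT,Zhao}.

\subsection{Open problems}

Pseudo-dimension gives the optimal worst-case bound, but it does not determine the complexity of each class. For example, a class of mutually orthogonal labels on a single input is learned with one call. It would be interesting to find a scale-sensitive parameter that is tight for every class. We also do not know for which circuit families our learner can be made time efficient.

\subsection{Organisation}

Section \ref{sec:prelim} defines the model. Section \ref{sec:grover} gives the quantum subroutine, and Section \ref{sec:learn} gives the classical algorithm that uses it. Theorems \ref{thm:main} and \ref{thm:lower} are proved in Sections \ref{sec:upper} and \ref{sec:lower}. Section \ref{sec:apps} contains the applications.

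\section{Preliminaries}\label{sec:prelim}

Let $\X$ be a finite set and $\K$ a finite-dimensional Hilbert space. For nonzero $u,v$ in a Hilbert space, put
\[
\Delta(u,v)=\sqrt{1-\frac{|\langle u|v\rangle|^2}{\|u\|^2\|v\|^2}}=\frac{\|u\wedge v\|}{\|u\|\,\|v\|}.
\]
This is the trace distance between the corresponding pure states, so it obeys the triangle inequality. Since $\|v\|\Delta(u,v)$ is the distance from $v$ to the line spanned by $u$, we have $\Delta(u,v)\le\|u-v\|/\|v\|$.

A \emph{hypothesis} maps $\X$ to unit vectors of $\K$, and a \emph{concept class} $\CC$ is a nonempty set of hypotheses. For hypotheses $f,h$, we write $\Delta(f,h)$ for the function $x\mapsto\Delta(f(x),h(x))$. The symbol $\E$ without a subscript denotes expectation over $x\sim\D$.

The \emph{example oracle} is an unknown unitary $Q$ on $\mathbb C^{\X}\otimes\K\otimes\mathcal W$, where $\mathcal W$ is a finite-dimensional, possibly trivial, work space. On a known state $\IN$ it acts as
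\[
Q\IN=\ket\Psi=\sum_x\sqrt{\D(x)}\,\ket x\ket{\Psi_x},\qquad \Psi_x\in\K\otimes\mathcal W,\quad\|\Psi_x\|=1 .
\]
The \emph{loss} of $h$ is
\[
L(h)=\|P_h\Psi\|^2,\qquad P_h=\sum_x\proj{x}\otimes\big(I-\proj{h(x)}\big)\otimes I .
\]
The oracle is \emph{realisable} if $L(c)=0$ for some $c\in\CC$. Equivalently, $\Psi$ has the form
\begin{equation}\label{eq:ideal}
\ket{\psi_c}=\sum_x\sqrt{\D(x)}\,\ket x\ket{c(x)}\ket{\omega_x}
\end{equation}
for some unit vectors $\omega_x$. In that case $L(h)=\E\,\Delta(h,c)^2$. An \emph{$(\epsilon,\delta)$-learner} achieves $L(h)\le\epsilon$ with probability at least $1-\delta$ for every realisable oracle.

\begin{definition}
A \emph{test} is a pair $(x,A)$ with $x\in\X$ and $A$ Hermitian on $\K$. A concept $f$ \emph{passes} it if $\bra{f(x)}A\ket{f(x)}>0$. A set of tests is \emph{shattered} if each of its subsets is exactly the set passed by some $f\in\CC$. The \emph{pseudo-dimension} $d$ of $\CC$ is the largest size of a shattered set.
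\end{definition}

A threshold can be absorbed into $A$, so this is the usual pseudo-dimension of the expectation values $(x,A)\mapsto\bra{f(x)}A\ket{f(x)}$. Caro and Datta \cite{CD} studied the analogous quantity for the output probabilities of circuits.

\begin{lemma}\label{lem:boolean}
We have $d\le\log_2|\CC|$. If every label is $\ket0$ or $\ket1$, then $d$ is the VC dimension of $\CC$.
\end{lemma}
\begin{proof}
Shattering $N$ tests takes $2^N$ concepts. In the Boolean case, these concepts have distinct restrictions to the at most $N$ inputs that occur in the tests. Hence there are $N$ such inputs and they are shattered. Conversely, the test $(x,\proj1)$ reads $f(x)$.
\end{proof}

For a Boolean target $c$, rounding $h(x)$ to the nearer of $\ket0,\ket1$ errs only where $\Delta(h,c)^2\ge1/2$. The rounded classifier has error at most $2L(h)$, so Theorem \ref{thm:main} covers the setting of \cite{SSG}. Table \ref{tab} compares the bounds.

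\begin{table}[ht]
\centering
\begin{tabular}{l|l|l|l}
Labels & Resource & Upper bound & Source\\ \hline
Boolean & examples or copies & $O(d/\epsilon)$ & \cite{Hanneke}\\
Boolean & $Q,Q^\dagger$ & $O(d\log^9(1/\epsilon)/\sqrt\epsilon)$ & \cite{SSG}\\
Pure states & copies & $O(\log|\CC|/\epsilon)$ & \cite{CL}\\
Pure states & $Q,Q^\dagger$ & $O(d/\sqrt\epsilon)$ & Theorem \ref{thm:main}
\end{tabular}
\caption{Bounds at constant $\delta$. The third row guarantees mean trace distance $\sqrt\epsilon$, which is implied by loss $\epsilon$.}
\label{tab}
\end{table}

We close with two standard facts.

\begin{lemma}[Uniform convergence \cite{Talagrand,LLS}]\label{lem:uc}
There is a universal $C_0$ such that the following holds for $\eta,\delta\in(0,1/2]$. Take a finite family of $\{0,1\}$-valued functions of VC dimension at most $d$, and $n\ge C_0[d+\log(1/\delta)]/\eta^2$ independent samples from any distribution. With probability at least $1-\delta$, the empirical mean of every function is within $\eta$ of its true mean.
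\end{lemma}

\begin{lemma}[Grover search with unknown amplitude \cite{BBHT,BHMT}]\label{lem:bbht}
Let $\Phi$ be a unit vector and $\Pi$ a projector with $\|\Pi\Phi\|=\sin\vartheta$, where $0<\vartheta<\pi/2$. Choose $t$ uniformly from $\{0,\dots,M-1\}$, apply $[(2\proj\Phi-I)(I-2\Pi)]^t$ to $\Phi$, and measure $\{\Pi,I-\Pi\}$. If $M\ge1/\sin2\vartheta$, the outcome $\Pi$ has probability at least $1/4$. It leaves the state $\Pi\Phi/\|\Pi\Phi\|$.
\end{lemma}

\section{Filtered Grover subroutine}\label{sec:grover}

In this section and the next, $\CC$ is finite. For the analysis, we fix a concept $c\in\CC$ and a state $\psi_c$ of the form \eqref{eq:ideal}, and put $\xi=\|\Psi-\psi_c\|$. In the realisable case one can take $\xi=0$.

\begin{definition}
A \emph{filter} with floor $\tau\in(0,1]$ is a pair $(h,w)$, where $h$ is a hypothesis and $w:\X\to[\sqrt\tau,1]$. It defines the operators
\[
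F_x=I-(1-w(x))\proj{h(x)},\qquad F=\sum_x\proj x\otimes F_x\otimes I .
\]
Its \emph{weight} is $m(x)=\|F_xc(x)\|^2$, and its \emph{input distribution} is $\nu(x)=\D(x)m(x)/\E m$.
\end{definition}

With $s=\Delta(h,c)$ we have $m=w^2(1-s^2)+s^2$, and so
\begin{equation}\label{eq:weight}
\max\{w^2,s^2\}\le m\le w^2+s^2 .
\end{equation}
We first show that a filter magnifies distances near its centre.

\begin{lemma}\label{lem:zoom}
Fix $x$, and let $u,v\in\K$ be unit vectors. If $\Delta(u,h(x))\le2w(x)$ and $\Delta(F_xu,F_xv)\le\gamma\le1/6$, then $\Delta(u,v)\le18\gamma w(x)$.
\end{lemma}
\begin{proof}
Write $w=w(x)$ and $t=\Delta(u,v)$. One eigenvalue of $F_x$ is $w$ and the others are $1$. Thus every eigenvalue of its exterior square is at least $w$, and $\|F_xu\wedge F_xv\|\ge wt$. As in \eqref{eq:weight},
\[
\|F_xu\|\le w+\Delta(u,h(x))\le3w,\qquad \|F_xv\|\le w+\Delta(v,h(x))\le3w+t .
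\]
Therefore $wt\le3\gamma w(3w+t)$, which gives $t\le9\gamma w+t/2$.
\end{proof}

Let $\mathcal N$ be the standard complex Gaussian measure on $\K$, normalised so that $\int\proj g\,d\mathcal N(g)=I$. The \emph{Gaussian measurement} is the POVM $\proj g\,d\mathcal N(g)$. Let $W$ be a unitary, acting also on a flag qubit, such that
\[
W\ket\varphi\ket0=\tfrac1{\sqrt2}F\ket\varphi\ket1+\sqrt{I-F^2/2}\,\ket\varphi\ket0 .
\]
It depends only on the filter and uses no oracle calls.

\begin{algorithm}\label{alg:sample}
\textbf{Input:} a filter $(h,w)$ with floor $\tau$. \textbf{Output:} a pair $(x,g)$, or failure.
\begin{enumerate}
\item Prepare $\ket\Phi=W(Q\IN)\ket0$.
\item Run the search of Lemma \ref{lem:bbht} with $M=\lceil1/\sqrt\tau\rceil$, where $\Pi$ projects onto flag $1$. Fail if the flag is $0$.
\item Measure the input register to get $x$, and apply the Gaussian measurement to the label to get $g$.
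\end{enumerate}
\end{algorithm}

The \emph{score} of a concept $f$ on the outcome $(x,g)$ is
\[
\sigma_f(x,g)=\ind\big[\,|\bra gF_x\ket{f(x)}|^2>\|F_xf(x)\|^2\,\big].
\]
We use $g$ only through these finitely many bits, so a measurement with finitely many outcomes suffices.

\begin{definition}
A \emph{batch} with parameters $(\tau,\gamma,n)$ runs Algorithm \ref{alg:sample} independently $8n$ times and keeps the first $n$ successful outcomes. Its list of inputs is denoted $S$. It \emph{accepts} $f\in\CC$ if the mean score of $f$ is at least $2/e-\gamma^4/6$.
\end{definition}

For each concept, define the set of inputs on which it is far from $c$ after filtering:
\[
B_f=\{x:\Delta(F_xf(x),F_xc(x))>\gamma\}.
\]

\begin{theorem}\label{thm:batch}
Each run of Algorithm \ref{alg:sample} makes at most $3/\sqrt\tau$ oracle calls. Let $\gamma\in(0,1/6]$ and $\delta'\in(0,1/2]$, and suppose that $\xi\le\gamma^4\sqrt\tau/12$. For a suitable $n=O(\gamma^{-8}[d+\log(1/\delta')])$, with probability at least $1-\delta'$ a batch obtains $n$ outcomes and has the following properties.
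\begin{enumerate}[label=(\roman*)]
\item It accepts $c$.
\item Every accepted $f$ satisfies $\E[m\ind_{B_f}]\le\gamma^2\,\E m$.
\item For every $f\in\CC$, the frequency in $S$ of the event $\{\Delta(f,h)\ge\Delta(c,h)\}$ is within $1/16$ of its probability under $\nu$.
\end{enumerate}
\end{theorem}

We call such a batch \emph{good}.

\begin{proof}
A reflection about $\Phi$ uses one call to $Q$ and one to $Q^\dagger$. A run therefore uses at most $2M-1\le3/\sqrt\tau$ calls.

Since $\sqrt\tau I\le F\le I$, the amplitude $\sin\vartheta=\|F\Psi\|/\sqrt2$ lies in $[\sqrt{\tau/2},1/\sqrt2]$. Hence $\sin2\vartheta\ge\sqrt\tau$, and each run succeeds with probability at least $1/4$. By the Chernoff bound, fewer than $n$ runs succeed with probability at most $e^{-n/4}\le\delta'/2$. Given which runs succeed, their outcomes are independent measurements of $F\Psi/\|F\Psi\|$.

Put $\eta=\gamma^4/6$. Call the outcome distribution of $F\psi_c/\|F\psi_c\|$ \emph{ideal}. Its input marginal is $\nu$. Its total variation distance from the actual outcome distribution is at most
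\[
\Delta(F\Psi,F\psi_c)\le\xi/\sqrt\tau\le\eta/2 .
\]

The score $\sigma_f(x,g)$ records whether $f$ passes the test $(x,F_x(\proj g-I)F_x)$. The event in (iii) records whether $f$ fails the test $(x,\proj{h(x)}-(1-s(x)^2)I)$. As $f$ ranges over $\CC$, both families thus have VC dimension at most $d$. Apply Lemma \ref{lem:uc} to each, with accuracy $\eta/2$ and failure probability $\delta'/4$. Then all their empirical means are within $\eta$ of the ideal means. This proves (iii).

It remains to compute the ideal mean score. Fix $x$, and let $u,v$ be the normalisations of $F_xc(x)$ and $F_xf(x)$. Write $u=av+u'$ with $u'\perp v$, so that $\|u'\|=\Delta(u,v)$. Under $\mathcal N$, the variables $\langle g|v\rangle$ and $\langle g|u'\rangle$ are independent and centred, and $Y=|\langle g|v\rangle|^2$ is exponential with mean $1$. The outcome $g$ has density $|\langle g|u\rangle|^2$ with respect to $\mathcal N$. The mean score given $x$ is therefore
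\[
|a|^2\int_1^\infty ye^{-y}\,dy+\|u'\|^2\int_1^\infty e^{-y}\,dy=\frac{2-\Delta(u,v)^2}{e}.
\]
For $f=c$ this is $2/e$, which proves (i). An accepted $f$ has ideal mean score at least $2/e-2\eta$, so
\[
\E_{x\sim\nu}\,\Delta(F_xf(x),F_xc(x))^2\le2e\eta\le\gamma^4 .
\]
Markov's inequality gives $\nu(B_f)\le\gamma^2$, which is (ii).
\end{proof}

\section{Learning with filtered examples}\label{sec:learn}

The rest of the learner is classical. It works with distributions over concepts, and measures their spread by a quantile.

\begin{definition}
For a distribution $\rho$ on $\CC$, a hypothesis $h$ and $\theta\in(0,1/2)$, the \emph{radius} of $\rho$ about $h$ is the function
\[
R_\theta(\rho,h)(x)=\min\big\{t\ge0:\ \rho\{f:\Delta(f(x),h(x))>t\}\le\theta\big\}.
\]
A \emph{$\theta$-centre} of $\rho$ is a hypothesis that minimises the radius at every $x$.
\end{definition}

Radii are at most $1$. The triangle inequality gives, pointwise,
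\begin{equation}\label{eq:lip}
|R_\theta(\rho,h)-R_\theta(\rho,h')|\le\Delta(h,h').
\end{equation}
In particular, centres exist by compactness. Two balls that each have mass more than $1/2$ intersect. Hence a $\theta$-centre $h$ satisfies
\begin{equation}\label{eq:centre}
\Delta(h,c)\le R_\theta(\rho,h)+R_\theta(\rho,c)\le2R_\theta(\rho,c).
\end{equation}

\begin{lemma}\label{lem:lottery}
Let $V\subseteq\CC$ be nonempty, let $h$ be a hypothesis, and let $S$ be a nonempty list of inputs. There is a distribution $\pi$ on $V$ such that, for every $f'\in V$,
\[
\Pr_{f\sim\pi,\ x\sim S}\big[\Delta(f(x),h(x))\ge\Delta(f'(x),h(x))\big]\ge\frac12 .
\]
\end{lemma}
\begin{proof}
Let $P(f,f')$ be the fraction of $S$ on which the inequality in brackets holds. Then $P(f,f')+P(f',f)\ge1$. Against any distribution of $f'$, drawing $f$ independently from the same distribution gives expected payoff at least $1/2$. The minimax theorem now gives $\pi$.
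\end{proof}

We call $\pi$ a \emph{lottery on $V$ for the request $(h,S)$}.

The algorithm is a recursion with levels $j=0,\dots,J$. Set $\epsilon_0=\epsilon/16$ and
\begin{equation}\label{eq:params}
k_j=2^{j+10},\qquad\epsilon_{j+1}=k_j^4\epsilon_j,\qquad\theta_j=\frac2{k_j},\qquad\gamma_j=k_j^{-4},\qquad\tau_j=\gamma_j^2\epsilon_{j+1}=\frac{\epsilon_j}{k_j^4}.
\end{equation}
Let $J$ be the least index with $\epsilon_J\ge1$. Note that $J\ge1$, that $\theta_{j+1}=1/k_j$, and that $\tau_j<1$ for $j<J$. Batches at level $j$ have parameters $(\tau_j,\gamma_j,n_j)$, where $n_j$ is fixed in Section \ref{sec:upper}.

All calls share a set $V$ of surviving concepts, initially $\CC$. They also share slots $0,\dots,J-1$, initially empty, each of which can hold one request. The learner stops with an arbitrary output if a batch has too few outcomes or if $V$ becomes empty.

\begin{algorithm}\label{alg:mix}
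$\mathrm{Mix}(j)$. \textbf{Input:} a level $j$. \textbf{Output:} a distribution on $\CC$.
\begin{enumerate}
\item If $j=J$, then for each $\ell<J$ let $\pi_\ell$ be a lottery on the current $V$ for the request in slot $\ell$. If the slot is empty, use any distribution on $V$. Return $(1-2^{-J})^{-1}\sum_{\ell<J}2^{-\ell-1}\pi_\ell$.
\item Otherwise put $k=k_j$. Call $\mathrm{Mix}(j+1)$, and let $h_1$ be a $(1/k)$-centre of its output.
\item For $i=1,\dots,2k$:
\begin{enumerate}[label=(\alph*)]
\item Draw a batch for the filter $(h_i,\sqrt{\tau_j})$, with inputs $S_i$. Overwrite slot $j$ with $(h_i,S_i)$.
\item Let $\rho_i$ be the output of a new call to $\mathrm{Mix}(j+1)$. Set $w_i=\max\{\sqrt{\tau_j},R_{1/k}(\rho_i,h_i)\}$.
\item Draw a batch for the filter $(h_i,w_i)$. Remove from $V$ every concept that it does not accept.
\item Choose any $f_i\in V$. Set $h_{i+1}(x)=f_i(x)$ if $\Delta(f_i(x),h_i(x))\le2w_i(x)$, and $h_{i+1}(x)=h_i(x)$ otherwise.
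\end{enumerate}
\item Return $\frac1k\sum_{i=k+1}^{2k}\rho_i$.
\end{enumerate}
\end{algorithm}

For the rest of this section, assume that every batch is good. Then $c\in V$ at all times. The output of any call is a convex combination of the outputs of the level-$J$ calls made within it. Since $V$ only shrinks, that output is supported on the set $V$ as it was when the call began.

Fix one call at a level $j<J$, and abbreviate
\[
k=k_j,\quad\gamma=\gamma_j,\quad\Lambda=\epsilon_{j+1},\quad\tau=\tau_j=\gamma^2\Lambda,\quad s_i=\Delta(h_i,c),\quad R_i=R_{1/k}(\rho_i,c).
\]
Let $m_i$ and $B_{i,f}$ be the weight and the sets $B_f$ of the filter $(h_i,w_i)$. The analysis has three lemmas. The first says that the widths cover a constant fraction of the current error.

\begin{lemma}\label{lem:cover}
In every round, $\E\big[s_i^2\ind[s_i>w_i]\big]\le\frac34\E s_i^2+\tau$.
\end{lemma}
\begin{proof}
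Slot $j$ holds $(h_i,S_i)$ throughout the call that produces $\rho_i$. Hence $\rho_i\ge2^{-j-1}\bar\pi$, where $\bar\pi$ is a convex combination of lotteries for this request, each on a set containing $c$. Put
\[
q(x)=\bar\pi\{f:\Delta(f(x),h_i(x))\ge s_i(x)\}.
\]
By Lemma \ref{lem:lottery} with $f'=c$, the mean of $q$ over $S_i$ is at least $1/2$.

Let $m$ and $\nu$ belong to the filter in step 3(a). Averaging Theorem \ref{thm:batch}(iii) over $f\sim\bar\pi$ gives $\E_\nu q\ge7/16$. Since $\E_\nu q\le\frac14+\frac34\nu\{q>1/4\}$, we obtain $\nu\{q>1/4\}\ge1/4$.

At an input with $q(x)>1/4$, the concepts at distance at least $s_i(x)$ from $h_i(x)$ have $\rho_i$-mass more than $2^{-j-3}>1/k$. Thus $w_i(x)\ge R_{1/k}(\rho_i,h_i)(x)\ge s_i(x)$. It follows that $\nu\{s_i>w_i\}\le3/4$. By \eqref{eq:weight},
\[
\E\big[s_i^2\ind[s_i>w_i]\big]\le\E\big[m\ind[s_i>w_i]\big]\le\tfrac34\E m\le\tfrac34(\E s_i^2+\tau).\qedhere
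\]
\end{proof}

The other two lemmas use the following induction hypothesis.
\begin{equation}\label{eq:IH}
\text{Every output $\rho$ of $\mathrm{Mix}(j+1)$ satisfies }\ \E\,R_{1/k}(\rho,c)^2\le\Lambda .
\end{equation}

\begin{lemma}\label{lem:contract}
Assume \eqref{eq:IH}. For every round $i$, and every $f$ accepted in step 3(c) of that round,
\begin{equation}\label{eq:small}
\E(18\gamma w_i)^2\le3240\tau,\qquad\E[m_i\ind_{B_{i,f}}]\le14\tau .
\end{equation}
Moreover, $\E s_i^2\le14000\tau$ for all $i>k$.
\end{lemma}
\begin{proof}
We show by induction that $\E s_i^2\le4\Lambda$. For $i=1$ this follows from \eqref{eq:centre} and \eqref{eq:IH}. Suppose it holds for $i$. By \eqref{eq:lip}, $w_i^2\le\tau+(s_i+R_i)^2$, so $\E w_i^2\le\tau+9\Lambda\le10\Lambda$. By \eqref{eq:weight}, $\E m_i\le14\Lambda$. Together with Theorem \ref{thm:batch}(ii) and $\tau=\gamma^2\Lambda$, these bounds give \eqref{eq:small} for round $i$.

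Now fix $x$. There are three cases in step 3(d).
\begin{itemize}
\item If $x\in B_{i,f_i}$, the hypothesis moves by at most $2w_i$. Hence $s_{i+1}\le s_i+2w_i\le3\sqrt{m_i}$.
\item If $x\notin B_{i,f_i}$ and $\Delta(f_i,h_i)\le2w_i$, then Lemma \ref{lem:zoom} with $u=f_i(x)$ and $v=c(x)$ gives $s_{i+1}\le18\gamma w_i$.
\item If $x\notin B_{i,f_i}$ and $\Delta(f_i,h_i)>2w_i$, then $s_{i+1}=s_i$. Here $s_i>w_i$. Otherwise Lemma \ref{lem:zoom} with $u=c(x)$ and $v=f_i(x)$ would give $\Delta(f_i,h_i)\le18\gamma w_i+s_i\le2w_i$.
\end{itemize}
In all cases,
\[
s_{i+1}^2\le s_i^2\ind[s_i>w_i]+(18\gamma w_i)^2+9m_i\ind_{B_{i,f_i}}.
\]
Lemma \ref{lem:cover} and \eqref{eq:small} now yield
\[
\E s_{i+1}^2\le\tfrac34\E s_i^2+3400\tau .
\]
Since $3400\tau\le\Lambda$, the induction is complete. Iterating this inequality gives $\E s_i^2\le4(3/4)^k\Lambda+13600\tau$ for $i>k$. Finally, $(3/4)^k\le k^{-8}=\gamma^2$ because $k\ge1024$.
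\end{proof}

At this point the call has an accurate hypothesis. Its caller needs an accurate \emph{mixture of lotteries} in order to use Lemma \ref{lem:cover}. The last $k$ rounds supply one, because two of their radii are rarely large at the same input.

\begin{lemma}\label{lem:mixture}
Assume \eqref{eq:IH}. The distribution $\rho$ returned in step 4 satisfies $\E\,R_{2/k}(\rho,c)^2\le\epsilon_j$.
\end{lemma}
\begin{proof}
All indices in this proof lie in $\{k+1,\dots,2k\}$. Fix $x$ and let $t$ be the second largest of the numbers $R_i(x)$. With at most one exception, each $\rho_i$ puts mass at most $1/k$ at distance more than $t$ from $c(x)$. Hence $\rho$ puts mass at most $2/k$ there, and
\begin{equation}\label{eq:second}
R_{2/k}(\rho,c)\le\max_{i<l}\min\{R_i,R_l\}.
\end{equation}

For $i<l$, define
\[
E_{il}=\big\{x:\rho_l\{f:x\in B_{i,f}\}>1/k\big\}.
\]
Every concept in the support of $\rho_l$ was accepted in round $i$. Markov's inequality and \eqref{eq:small} give
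\[
\E[m_i\ind_{E_{il}}]\le k\sum_f\rho_l(f)\,\E[m_i\ind_{B_{i,f}}]\le14k\tau .
\]
By \eqref{eq:lip}, $R_i\le s_i+w_i$. At each $x$, one of the following holds.
\begin{itemize}
\item If $s_i>w_i$, then $R_i\le2s_i$.
\item If $s_i\le w_i$ and $x\in E_{il}$, then $R_i\le2w_i\le2\sqrt{m_i}$.
\item If $s_i\le w_i$ and $x\notin E_{il}$, then the concepts $f$ with $x\notin B_{i,f}$ have $\rho_l$-mass at least $1-1/k$. By Lemma \ref{lem:zoom}, each has $\Delta(f(x),c(x))\le18\gamma w_i$. Thus $R_l\le18\gamma w_i$.
\end{itemize}
Substituting in \eqref{eq:second},
\[
R_{2/k}(\rho,c)^2\le\sum_i\big(4s_i^2+(18\gamma w_i)^2\big)+4\sum_{i<l}m_i\ind_{E_{il}}.
\]
By Lemma \ref{lem:contract}, the expectation is at most $(59240k+28k^3)\tau\le k^4\tau=\epsilon_j$.
\end{proof}

\begin{theorem}\label{thm:correct}
If every batch is good, then any $\theta_0$-centre $h$ of the output of $\mathrm{Mix}(0)$ satisfies $\E\,\Delta(h,c)^2\le\epsilon/4$.
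\end{theorem}
\begin{proof}
We claim that every output $\rho$ of $\mathrm{Mix}(j)$ satisfies $\E\,R_{\theta_j}(\rho,c)^2\le\epsilon_j$. For $j=J$ this holds because $\epsilon_J\ge1$. Lemma \ref{lem:mixture} passes from $j+1$ to $j$. The claim for $j=0$ and \eqref{eq:centre} give $\E\,\Delta(h,c)^2\le4\epsilon_0=\epsilon/4$.
\end{proof}

\section{Upper bound on quantum learning complexity}\label{sec:upper}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Reduction to a finite class.} The set of all hypotheses is totally bounded under $\max_x\Delta(f(x),h(x))$. This distance equals $\|P_f-P_h\|$, so $\sqrt L$ is $1$-Lipschitz with respect to it. Replace $\CC$ by a finite $\sqrt{\kappa\epsilon}$-net contained in $\CC$. The pseudo-dimension does not increase, and some $c$ in the net has $L(c)\le4\kappa\epsilon$.

Write $(\bra{c(x)}\otimes I)\Psi_x=b(x)\omega_x$, with $b(x)\in[0,1]$ and $\omega_x$ a unit vector. Use these vectors to define $\psi_c$ in \eqref{eq:ideal}. Then
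\[
\xi^2=2-2\E b\le2-2\E b^2=2L(c)\le8\kappa\epsilon .
\]

\emph{Correctness.} The learner runs $\mathrm{Mix}(0)$ and outputs a $\theta_0$-centre $h$ of the result. To apply Theorem \ref{thm:batch} at level $j$, we need
\[
\xi^2\le\gamma_j^8\tau_j/144=k_j^{-36}\epsilon_j/144 .
\]
By \eqref{eq:params}, $\epsilon_j\ge2^{2j(j-1)}\epsilon/16$. Also $\inf_{j\ge0}2^{2j(j-1)-36(j+10)}>0$. A small enough universal $\kappa$ therefore meets the requirement at every level, and also gives $\xi\le\sqrt\epsilon/2$.

There are at most $N_j=\prod_{i<j}(2k_i+1)$ calls at level $j<J$, and each draws $4k_j$ batches. Choose $n_j$ by Theorem \ref{thm:batch} with failure probability
\[
\delta_j=\frac{\delta}{2^{j+1}\cdot4k_jN_j}.
\]
Each filter is determined before its batch is drawn, so the theorem applies conditionally on the past. By the union bound, all batches are good with probability at least $1-\delta$. In that event, Theorem \ref{thm:correct} gives
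\[
\sqrt{L(h)}\le\|P_h\psi_c\|+\xi=\sqrt{\E\,\Delta(h,c)^2}+\xi\le\sqrt\epsilon .
\]

\emph{Cost.} Since $\log(1/\delta_j)=\log(1/\delta)+O((j+1)^2)$, we have
\[
n_j=O\big(k_j^{32}(j+1)^2[d+\log(1/\delta)]\big).
\]
A run of Algorithm \ref{alg:sample} at level $j$ makes at most $3k_j^2/\sqrt{\epsilon_j}$ oracle calls. Furthermore,
\begin{equation}\label{eq:decay}
\frac{N_j}{\sqrt{\epsilon_j}}=\frac1{\sqrt{\epsilon_0}}\prod_{i<j}\frac{2k_i+1}{k_i^2}\le\frac{2^{-j(j-1)/2}}{\sqrt{\epsilon_0}}.
\end{equation}
The total number of oracle calls is thus at most
\[
\sum_{j<J}4k_jN_j\cdot8n_j\cdot\frac{3k_j^2}{\sqrt{\epsilon_j}}=O\left(\frac{d+\log(1/\delta)}{\sqrt\epsilon}\sum_{j\ge0}(j+1)^2\,2^{35j-j(j-1)/2}\right).
\]
The series converges, which proves \eqref{eq:main}. The runs within a batch can be made in parallel. By \eqref{eq:decay}, the number of rounds is then at most $\sum_{j<J}12k_j^3N_j/\sqrt{\epsilon_j}=O(1/\sqrt\epsilon)$.
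\end{proof}

The same proof gives a bound for copies. Without the Grover iterations, Algorithm \ref{alg:sample} uses one copy of $\Psi$ and succeeds with probability at least $\tau/2$. A batch then needs $\lceil4n/\tau\rceil$ runs. Since $N_j/\epsilon_j\le2^{-j(j-1)/2}/\epsilon_0$, a total of $O([d+\log(1/\delta)]/\epsilon)$ copies suffices. For improper learners, this replaces $\log|\CC|$ by $d$ in the pure-state bound of \cite{CL}.

\section{Lower bound on quantum learning complexity}\label{sec:lower}

\begin{definition}\label{def:family}
Let $p\ge1$. A \emph{$p$-parameter family} consists of concepts $c_z$, indexed by a neighbourhood of $0$ in $\mathbb R^p$, such that $z\mapsto(\proj{c_z(x)})_{x\in\X}$ is differentiable at $0$ with injective derivative.
\end{definition}

Both parts of Theorem \ref{thm:lower} reduce to the following dimension count.

\begin{lemma}\label{lem:count}
Let $\{\chi_z\}_{z\in Z}$ be a finite family of unit vectors with $|Z|\ge16^p$. Suppose that each is within distance $1/4$ of a fixed subspace of dimension at most $4^p$. Then no measurement identifies a uniformly random $z$ from $\chi_z$ with probability at least $2/3$.
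\end{lemma}
\begin{proof}
Let $\Pi$ project onto the subspace, and let $\{M_z\}$ be a POVM. Then
\[
\frac1{|Z|}\sum_z\|M_z^{1/2}\Pi\chi_z\|^2\le\frac1{|Z|}\sum_z\operatorname{Tr}(M_z\Pi)\le\frac{4^p}{16^p}\le\frac14 .
\]
By Minkowski's inequality, the success probability is at most $(1/2+1/4)^2<2/3$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Take $\D$ uniform and $\mathcal W$ trivial. For $z$ near $0$, choose the phase of $c_z(x)$ so that $\langle c_0(x)|c_z(x)\rangle>0$. Then $c_z(x)$ is the normalisation of $\proj{c_z(x)}c_0(x)$, and hence is differentiable at $0$. Its derivative is orthogonal to $c_0(x)$, because the overlap is real and maximal at $0$.

The example state of $c_z$ therefore satisfies $\psi_z=\psi_0+v_z+o(|z|)$, where $z\mapsto v_z$ is real-linear and injective, and $v_z\perp\psi_0$. After a linear change of parameters, $\|v_z\|=|z|$. Expanding $c_z(x)\wedge c_{z'}(x)$ to first order shows that, uniformly for $|z|,|z'|\le r$,
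\[
\sqrt{\E\,\Delta(c_z,c_{z'})^2}=|z-z'|+o(r)\qquad(r\to0).
\]

Set $r=48\sqrt\epsilon$, and let $Z$ be a maximal $(r/16)$-separated subset of the ball of radius $r$. Comparing volumes gives $|Z|\ge16^p$. For small $\epsilon$, the concepts indexed by $Z$ are at root mean square distance more than $2\sqrt\epsilon$ from each other. An $(\epsilon,1/3)$-learner thus identifies $z\in Z$ with probability at least $2/3$.

Let $Y_z=\ket{v_z}\bra{\psi_0}-\ket{\psi_0}\bra{v_z}$. It is anti-Hermitian and real-linear in $z$, with $\|Y_z\|=|z|$. The state
\[
\phi_z=e^{Y_z}\psi_0=\cos|z|\,\psi_0+\frac{\sin|z|}{|z|}\,v_z
\]
is within $o(|z|)$ of $\psi_z$. Choose a unitary $U_z$ with $U_z\phi_z=\psi_z$ and $\|U_z-I\|=\|\phi_z-\psi_z\|$. An element of $SU(2)$ on a plane containing both vectors has this property. Fix $Q_0$ with $Q_0\IN=\psi_0$. Then $Q_z=U_ze^{Y_z}Q_0$ is a realisable oracle for $c_z$.

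\emph{Oracle calls.} Suppose that the learner makes $T\le p/(10er)$ calls, and defer its measurements to the end. Replacing $Q_z$ by $e^{Y_z}Q_0$ changes its final state by at most $T\cdot o(r)=o(1)$. The new state depends on $z$ through $T$ factors $e^{\pm Y_z}$. A controlled factor is also the exponential of an operator that is linear in $z$ and has norm at most $r$.

Expand these exponentials. The part of the state that is homogeneous of degree $\ell$ in $z$ has norm at most $(Tr)^\ell/\ell!$. For $\ell>p$ this is at most $(eTr/\ell)^\ell\le10^{-\ell}$, so those parts have total norm at most $1/90$. The remainder is a vector-valued polynomial of degree at most $p$ in $p$ variables. It lies in the span of its $\binom{2p}{p}\le4^p$ coefficients. For small $\epsilon$ this contradicts Lemma \ref{lem:count}. Hence $T>p/(480e\sqrt\epsilon)$.

\emph{Copies.} Suppose that the learner has $T\le p/(25r^2)$ copies. The trace distance between $\psi_z^{\otimes T}$ and $\phi_z^{\otimes T}$ is at most $\sqrt T\cdot o(r)=o(1)$. Let $\mathcal V$ be the complex span of all the $v_z$, which has dimension at most $p$.

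In $\phi_z^{\otimes T}$, the number of factors lying in $\mathcal V$ is binomial with mean at most $Tr^2\le p/25$. By Markov's inequality, the component with more than $p$ such factors has norm at most $1/5$. The remainder is a symmetric tensor with at most $p$ factors in $\mathcal V$ and all others equal to $\psi_0$. These tensors span a space of dimension at most $\binom{2p}p$. Again Lemma \ref{lem:count} is contradicted for small $\epsilon$, so $T>p/(57600\epsilon)$.
\end{proof}

\section{Applications to noisy labels and quantum circuits}\label{sec:apps}

A probabilistic concept \cite{KS} is a function $q:\X\to[0,1]$ giving the probability of the label $1$. Its coherent example is
\begin{equation}\label{eq:pconcept}
\sum_x\sqrt{\D(x)}\,\ket x\Big(\sqrt{1-q(x)}\,\ket0+\sqrt{q(x)}\,\ket1\Big).
\end{equation}

\begin{corollary}\label{cor:pconcept}
Let $q$ belong to a known class of real functions of pseudo-dimension $d'\ge1$. With $O([d'+\log(1/\delta)]/\sqrt\epsilon)$ calls to a unitary preparing \eqref{eq:pconcept} and its inverse, one can learn the labels to loss $\epsilon$ with probability at least $1-\delta$. This yields a function $\hat q$ with $\E(\hat q-q)^2\le\epsilon$.
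\end{corollary}
\begin{proof}
Write $q(x)=\sin^2(\beta/2)$ with $\beta\in[0,\pi]$. A test at $x$ has the form $a_0+a_1\cos\beta+a_2\sin\beta>0$. It holds on an interval of $[0,\pi]$ or on the complement of one, so it is determined by two threshold comparisons of $q(x)$. On the finitely many concepts that witness a shattering, we may take these comparisons to be strict. If $N\ge d'$ tests are shattered, Sauer's lemma gives $2^N\le(2eN/d')^{d'}$. Hence $d=O(d')$ and Theorem \ref{thm:main} applies. Put $\hat q(x)=|\langle1|h(x)\rangle|^2$. Measurement does not increase trace distance, so $|\hat q-q|\le\Delta(h,c)$.
\end{proof}

For logistic regression, $q_z(x)=1/(1+e^{-z\cdot x})$ with $z\in\mathbb R^n$, we have $d'\le n$. If $\X$ spans $\mathbb R^n$, the labels form an $n$-parameter family. The states used in Section \ref{sec:lower} are then exactly those in \eqref{eq:pconcept}. This gives the bounds $\Theta(n/\sqrt\epsilon)$ and $\Theta(n/\epsilon)$ stated in the introduction.

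Corollary \ref{cor:pconcept} also makes the theorem of \cite{SSG} tolerant of coherent label noise. Let a Boolean concept from a class of VC dimension $d_1$ be flipped with probability $\eta(x)\le\eta_0<1/2$. Suppose that $\eta_0$ is known, and that $\eta$ is an unknown member of a known class of pseudo-dimension $d_2$. A threshold comparison of $q(x)$ is determined by the true bit and two threshold comparisons of $\eta(x)$, so Sauer's lemma gives $d'=O(d_1+d_2)$. Rounding $\hat q$ errs only where $|\hat q-q|\ge(1-2\eta_0)/2$. Classification error $\epsilon$ is therefore reached with
\[
O\left(\frac{d_1+d_2+\log(1/\delta)}{(1-2\eta_0)\sqrt\epsilon}\right)
\]
calls. With copies, a constant noise rate $\eta_0$ already requires $\Omega(d_1/((1-2\eta_0)^2\epsilon))$ examples \cite{AdW}. The coherence in \eqref{eq:pconcept} is used here: we make no such claim when the work space records the noise.

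Finally, we turn to quantum neural networks, which \cite{SSG} suggested as a direction for further work.

\begin{corollary}\label{cor:qnn}
Let $c(x)=V_G(x)U_G\cdots V_1(x)U_1V_0(x)\ket{0^n}$. Here the $V_i(x)$ are arbitrary known unitaries, and the $U_i$ are unknown two-qubit gates at unknown positions. Under any distribution, this class can be learned to loss $\epsilon$ with $O([G\log(nG)+\log(1/\delta)]/\sqrt\epsilon)$ calls.
\end{corollary}
\begin{proof}
There are at most $n^{2G}$ choices of positions. For each, a test is the sign of a real polynomial of degree at most $2G$ in the $32G$ real coordinates of the gates. By Warren's bound in the form given in \cite{GJ}, $N\ge v$ polynomials of degree at most $D$ in $v$ real variables have at most $(8eDN/v)^v$ sign patterns. Shattering $N\ge32G$ tests thus requires $2^N\le n^{2G}(eN/2)^{32G}$. Hence $d=O(G\log(nG))$.
\end{proof}

For unitaries $U,U'$, let $d_{\rm avg}(U,U')$ be the root mean square trace distance between their outputs on a Haar-random input.

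\begin{corollary}\label{cor:unitary}
An $n$-qubit unitary $U$ made of $G$ two-qubit gates can be learned to $d_{\rm avg}\le\alpha$, with probability at least $1-\delta$, using $O([G\log(nG)+\log(1/\delta)]/\alpha)$ calls to $U$ and $U^\dagger$.
\end{corollary}
\begin{proof}
Take a single input, with label $c_U=(U\otimes I)\ket{\Phi^+}$, where $\Phi^+$ is maximally entangled on $2n$ qubits. One call to $U$ or $U^\dagger$ implements $Q$ or $Q^\dagger$. Corollary \ref{cor:qnn} with $\epsilon=\alpha^2/4$ gives $h$ with $\Delta(h,c_U)\le\alpha/2$. Output a $G$-gate unitary $U'$ that minimises $\Delta(h,c_{U'})$. Then $\Delta(c_U,c_{U'})\le\alpha$, and
\[
d_{\rm avg}(U,U')^2=1-\frac{2^n+|\operatorname{Tr}U^\dagger U'|^2}{2^n(2^n+1)}=\frac{2^n}{2^n+1}\,\Delta(c_U,c_{U'})^2\le\alpha^2 .\qedhere
\]
\end{proof}

For this problem, Zhao et al.\ \cite[Theorem 4]{Zhao} give an upper bound of $\widetilde O(G\min\{1/\alpha^2,\sqrt{2^n}/\alpha\})$, and a lower bound of $\Omega(G/\alpha)$ that allows inverse queries. Corollary \ref{cor:unitary} matches that lower bound up to the factor $\log(nG)$. It does not settle their question for learners without $U^\dagger$.

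\end{document}
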